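# Optimal Multi-Stream Quickest Change Detection Without Knowing Either Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies bandit quickest change detection, in which one of $M$ identically distributed streams changes from $f_0$ to $f_1$ and only one stream can be read at a time. Kartzman, Hawkins and Hale proved approximate first-order optimality for a known $f_0$, a Gaussian or Bernoulli $f_1$, and a change at time zero. We remove all three restrictions, as well as the approximation. For a false alarm rate $1/\gamma$, we determine the optimal delay at every change-point when both distributions are unknown, and we attain it with one algorithm. The upper and lower bounds differ by $O(\log\log\gamma)$ for Gaussian and finite-alphabet data and by $o(\log\gamma)$ for arbitrary distributions on the real line. The optimal delay decreases from $\log\gamma/C$ to $\log\gamma/D(f_1\|f_0)$ as the change-point grows, where $C$ is a channel capacity. Under an average run length constraint alone, these two endpoints are the minimax delays for the criteria of Lorden and Pollak, respectively.

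## 1 INTRODUCTION

A monitor with limited power or bandwidth must decide which sensor to read as well as when to raise an alarm. The optimality theory for this problem assumes that the sensors have been calibrated, so that their distribution before the change is known exactly. A newly deployed system has no such calibration. It must learn what is normal from the same few observations that it uses to look for a change.

We use the model of Kartzman, Hawkins and Hale [1]. There are $M$ streams with a common law $f_0$, and one of them switches to $f_1$ after an unknown time $\nu$. With $f_0$ known, their Decaying-$\epsilon$-FOCuS procedure has average run length at least $\gamma$ and delay approximately $(1+o(1))\log\gamma/D(f_1\|f_0)$. This is shown for Gaussian and Bernoulli data at $\nu=0$, which stands in for the worst case. Their bound contains an exploration term of order $(\log\gamma)^{2/3}$, and one of its terms is controlled only after replacing the algorithm's change-point estimate by that of CUSUM. They leave open the case of unknown $f_0$ and the improvement of the lower-order terms. We address both.

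An unknown $f_0$ changes how the agent should sample. After an early change, reading the affected stream cannot settle the matter, because all streams might have had law $f_1$ from the start. The agent must spend a fixed fraction of its time on a stream it believes to be unaffected.

Our contributions are the following.

1. We prove a lower bound on the delay at each change-point (Theorem 2). It has two regimes, according to whether unaffected streams are worth reading.
2. We give an algorithm, *Screen-and-Compare*, that knows neither distribution and meets this bound uniformly over all $\nu\ge0$ (Theorems 1 and 3). The gap is $O(\log\log\gamma)$ for Gaussian and Bernoulli data. For arbitrary $f_0\ne f_1$ it is $o(\log\gamma)$, with no tail, density or separation assumption.
3. We solve the minimax problem posed in [1] to first order without knowledge of $f_0$ (Theorem 4). We also show that the optimal delay under Lorden's criterion is governed by capacity, even if several streams change (Theorem 5).

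**Related Literature.** With both laws known, cyclic sampling is optimal up to an additive constant [2]. Unknown post-change parameters are treated in [1, 3, 4, 5], always with a known pre-change law. Huang et al. [6] prove first-order optimality of a UCB rule for known laws that may differ across streams, and they study a version for unknown laws empirically. We know of no earlier optimality result for the bandit problem with both laws unknown.

For a single stream, two-sample generalized likelihood ratio (GLR) statistics are standard [7, 8]. The closest result is that of Saha and Ramdas [9], who obtain first-order optimality for two unknown laws when $\nu/\log\gamma\to\infty$. As they observe, the worst case over $\nu$ is degenerate for one stream. It is the second stream that makes a uniform result possible here.

Several of our tools are borrowed. The weighted Jensen–Shannon statistic is Gutman's [10]. Tracking an estimated optimal allocation follows Chernoff [11] and Garivier and Kaufmann [12]. Normal arms are used as controls in odd-arm identification [13, 14], where the anomaly is present from the start and there is no false alarm constraint. Our lower bounds are change-of-measure arguments in the style of [12, 15].

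**Notation.** Logarithms are natural and $[M]=\{1,\dots,M\}$. We write $D(\cdot\|\cdot)$ for KL-divergence and $\|f-g\|$ for the supremum distance between distribution functions. Limits are taken as $\gamma\to\infty$ with $M$ and the distributions fixed.

## 2 PROBLEM FORMULATION AND BACKGROUND

### 2.1 Problem Formulation

There are $M\ge2$ independent streams. At time $t$ the agent chooses $A_t\in[M]$ and observes $X_t$. The history up to time $t$, including any randomization, is $\mathcal F_t$. We label the affected stream 1, although no procedure or proof uses its position.

Under $\mathbb P_\nu$, given the past, $X_t\sim f_1$ if $t>\nu$ and $A_t=1$, and $X_t\sim f_0$ otherwise. Under $\mathbb P_{f,\infty}$ there is no change and all streams have law $f$.

**Assumption 1.** The agent knows only that $f_0\neq f_1$ belong to a model $\mathcal M$ of one of the following kinds.

- *Gaussian:* all laws $\mathcal N(\mu,1)$.
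- *Finite:* all laws on a given set of $k$ real numbers. The true $f_0,f_1$ have full support. Bernoulli data is the case $k=2$.
- *Distribution-free:* all laws on $\mathbb R$.

We call the first two models *parametric*. The symbol $R_\gamma$ denotes a remainder, possibly different at each use, that does not depend on $\nu$ and satisfies

$$R_\gamma=\begin{cases}O(\log\log\gamma)&\text{in the parametric models,}\\ o(\log\gamma)&\text{in the distribution-free model.}\end{cases}$$

For a procedure with alarm time $\tau$, define

$$\mathrm{EDD}_\nu=\mathbb E_\nu[\tau-\nu\mid\tau>\nu],\qquad \mathrm{ARL}=\inf_{f\in\mathcal M}\mathbb E_{f,\infty}[\tau].$$

**Problem 1.** Minimize $\sup_{\nu\ge0}\mathrm{EDD}_\nu$ subject to $\mathrm{ARL}\ge\gamma$.

This is Pollak's formulation [16], used in [1], with the constraint now imposed for every possible baseline. A large ARL does not exclude frequent early false alarms [15, 17]. We therefore also use the constraint customary for self-starting control charts [7]:

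$$\mathbb P_{f,\infty}(\tau=t\mid\tau\ge t)\le1/\gamma\qquad\text{for all }t\ge1,\ f\in\mathcal M.\tag{1}$$

It implies $\mathrm{ARL}\ge\gamma$.

**Problem 2.** Subject to (1), minimize $\mathrm{EDD}_\nu$ for all $\nu\ge0$ simultaneously.

The common baseline of [1] is needed for these problems to be meaningful. With unrelated unknown baselines, or with $M=1$, a change at time zero is itself a no-change scenario, so $\mathrm{EDD}_0\ge\gamma$.

### 2.2 The Delay Profile

For $w\in[0,1]$ let $f_w=(1-w)f_0+wf_1$. In the Gaussian model, let $f_w=\mathcal N((1-w)\mu_0+w\mu_1,1)$ instead. Put

$$j(w)=(1-w)D(f_0\|f_w)+wD(f_1\|f_w),\qquad J(x,y)=(x+y)\,j\Big(\frac y{x+y}\Big),$$

with $J(0,0)=0$. For every $f\in\mathcal M$,

$$xD(f_0\|f)+yD(f_1\|f)=J(x,y)+(x+y)D\big(f_{y/(x+y)}\,\|\,f\big).\tag{2}$$

Thus $J(x,y)$ is the evidence that $x$ draws from $f_0$ and $y$ draws from $f_1$ carry against the best common law. As a minimum of nonnegative linear functions, $J$ is nondecreasing, homogeneous and superadditive.

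The function $j$ is continuous and strictly concave, with $j(0)=j(1)=0$ and $j'(w)=D(f_1\|f_w)-D(f_0\|f_w)$ on $(0,1)$. Let $w^*$ be its maximizer, and set

$$C=j(w^*),\qquad I=D(f_1\|f_0)\in(0,\infty].$$

In the finite and distribution-free models, $C$ is the capacity of the binary-input channel with output laws $f_0$ and $f_1$.

The most evidence available $r$ steps after a change at $\nu$ is

$$\Phi_\nu(r)=\max_{0\le y\le r}J(\nu+r-y,\,y),$$

and the maximum is attained at $y=\min\{r,w^*(\nu+r)\}$. For $h>0$, the *delay profile* $d(\nu,h)$ is the solution of $\Phi_\nu(d)=h$. Explicitly,

$$d(\nu,h)=\begin{cases}h/C-\nu,&\nu\le(1-w^*)h/C,\\ \text{the root }d\text{ of }J(\nu,d)=h,&\text{otherwise.}\end{cases}\tag{3}$$

In the first regime the optimal allocation includes post-change observations of an unaffected stream. In the second it does not.

## 3 THE SCREEN-AND-COMPARE ALGORITHM

The algorithm alternates between two stages. A screening stage looks for two streams that differ. A comparison stage then runs a two-sample GLR test, with recent observations from all streams as its initial reference sample. Set

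$$L=\lceil\log\gamma\rceil,\qquad H=L^2,\qquad\rho(n)=\sqrt{5\log L/n},$$

$$\lambda=\log(2\gamma)+(2k+2)\log(2H+1).$$

The three implementations differ only in how they fit a law to a sample.

- *Gaussian:* the fit is $\mathcal N(\text{sample mean},1)$, and we set $k=0$.
- *Finite:* the fit is the empirical law.
- *Distribution-free:* the fit is the empirical law on the $k=\beta2^{\beta+1}+2$ right-closed cells with cut points $i2^{-\beta}$, $|i|\le\beta2^\beta$. Here $\beta\geq 0$ is the largest integer for which $k\le2+L^{1/8}$.

In each case $\lambda=\log\gamma+R_\gamma$.

Suppose a reference sample of size $x$ and a test sample of size $y$ are given. Define $\hat J$ and $\hat w$ like $J$ and $w^*$, with the two fits in place of $f_0$ and $f_1$. Set $\hat w=1/2$ if $y=0$ or the fits coincide. The GLR statistic is $\Lambda=\hat J(x,y)$.

**Algorithm 1 (Screen-and-Compare).** Ties are broken by any fixed rule.

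1. **Screen.** Read the streams cyclically, in rounds of length $M$. After each round, consider every $n\le L$ such that the current stage has completed at least $n$ rounds. Let $F_{m,n}$ be the empirical law of the last $n$ observations of stream $m$. If $\max_{m,m'}\|F_{m,n}-F_{m',n}\|\ge12\rho(n)$ for some $n$, take the least such $n$, call the current time $\sigma$ a *trigger*, and go to step 2.
2. **Select.** Let the reference sample be the last $\min\{\sigma,H\}$ observations, and let $F_{\rm ref}$ be their empirical law. Let the test sample be empty. Choose a suspect $u$ maximizing $\|F_{u,n}-F_{\rm ref}\|$, and then a control $v$ maximizing $\|F_{v,n}-F_{u,n}\|$.
3. **Compare.** Repeat $H$ times:
   - If $y<\hat w(x+y)$, read stream $u$ and add the observation to the test sample.
   - Otherwise read stream $v$ and add the observation to the reference sample.
   - Raise the alarm if the updated statistic satisfies $\Lambda_t\ge\lambda$.
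4. Begin a new screening stage.

## 4 PERFORMANCE GUARANTEES

Section 4.1 gives the false alarm guarantee and the lower bound. Section 4.2 gives the matching delay bound, and Section 4.3 treats the minimax criteria. All proofs are in the appendix.

### 4.1 False Alarms and a Lower Bound

**Theorem 1.** For every $\gamma\ge150$, Screen-and-Compare satisfies (1). In particular, $\mathrm{ARL}\ge\gamma$.

**Theorem 2.** Every procedure satisfying (1) has

$$\mathrm{EDD}_\nu\ge d(\nu,\log\gamma)-R_\gamma\qquad\text{for all }\nu\ge0,$$

where $R_\gamma$ does not depend on the procedure.

Theorem 2 applies even to procedures tuned to the true $f_0$, $f_1$, $\nu$ and affected stream.

### 4.2 Optimality at Every Change-Point

Our main result solves Problem 2 up to the remainder $R_\gamma$.

**Theorem 3.** In each of the three models, Screen-and-Compare satisfies

$$\sup_{\nu\ge0}\big|\mathrm{EDD}_\nu-d(\nu,\log\gamma)\big|\le R_\gamma.$$

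The profile decreases from $\log\gamma/C$ at $\nu=0$ to $\log\gamma/I$ as $\nu\to\infty$. In the Gaussian model, $J(x,y)=Ixy/(x+y)$, $w^*=1/2$ and $C=I/4$. Writing $d_\infty=2\log\gamma/(\mu_1-\mu_0)^2$, the optimal delay is therefore within $O(\log\log\gamma)$ of

$$d(\nu,\log\gamma)=\begin{cases}4d_\infty-\nu,&\nu\le2d_\infty,\\ \nu d_\infty/(\nu-d_\infty),&\nu>2d_\infty.\end{cases}\tag{4}$$

Theorem 3 contains the setting of [1]. If $f_0$ is known, first run the algorithm for $H$ steps on simulated data, redrawing if an alarm occurs. The resulting procedure satisfies (1) at $f_0$, and its delay at $\nu$ is $\mathrm{EDD}_{\nu+H}$. By Lemma 1 below, its worst-case delay is at most $\log\gamma/I+R_\gamma$. This replaces the $(\log\gamma)^{2/3}$ term of [1] by $\log\log\gamma$, for all $\nu$ and with no approximation.

### 4.3 Minimax Optimality Under the ARL Constraint

Take $\kappa=2$ in the Gaussian model. In the other models, take any $\kappa=\kappa_\gamma\ge2$ with $\kappa\to\infty$ and $\kappa=O(\log\log\gamma)$. Let $\zeta\in\{1,\dots,H\}\cup\{\infty\}$ be independent of the data, with

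$$\mathbb P(\zeta>t)=(1+\min\{t,H\})^{-\kappa},\qquad t=0,1,\dots$$

The *randomized procedure* runs Screen-and-Compare at level $\gamma'=\gamma(1+H)^\kappa$ and stops at its alarm or at $\zeta$, whichever comes first.

**Theorem 4.** The randomized procedure has $\mathrm{ARL}\ge\gamma$ and

$$\sup_{\nu\ge0}\mathrm{EDD}_\nu\le\frac{\log\gamma}{I}+\begin{cases}O(\kappa\log\log\gamma)&\text{in the parametric models,}\\ o(\log\gamma)&\text{in the distribution-free model.}\end{cases}$$

Every procedure with $\mathbb E_{f_0,\infty}[\tau]\ge\gamma$ has $\sup_\nu\mathrm{EDD}_\nu\ge\log\gamma/I-O(\log\log\gamma)$.

So knowing $f_0$ has no first-order value in Problem 1. This reflects the weakness of the ARL constraint: the randomized procedure usually raises a false alarm within $H$ steps. For monitoring, Theorem 3 is the relevant guarantee.

Randomization does not help under Lorden's criterion [18],

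$$\mathrm{WADD}=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E_\nu[(\tau-\nu)^+\mid\mathcal F_\nu].$$

Here we allow each stream $m$ its own post-change law $g_m\in\mathcal M$. For a probability vector $\pi$, let $g_\pi=\sum_m\pi_mg_m$, or the unit-variance normal law with the same mean in the Gaussian model. Define

$$j_g(\pi)=\sum_m\pi_mD(g_m\|g_\pi),\qquad C(g)=\max_\pi j_g(\pi).$$

If only one stream changes, then $C(g)=C$.

**Theorem 5.** Suppose that the $g_m$ are not all equal and are absolutely continuous with respect to $f_0$. Then

$$\inf_{\mathrm{ARL}\ge\gamma}\mathrm{WADD}=(1+o(1))\frac{\log\gamma}{C(g)}.$$

A single procedure, depending only on $\gamma$, $M$ and $\mathcal M$, attains this for all such $f_0,g_1,\dots,g_M$.

## 5 CONCLUSION

We determined the optimal delay of bandit change detection at every change-point when neither distribution is known. Early changes are governed by a capacity and require reading an unaffected stream. Late changes can be detected as quickly as with known distributions, up to the stated remainder. The results are asymptotic, and the algorithm's constants were chosen for the proofs and have not been tuned by simulation. The coefficient of the $\log\log\gamma$ term and the behavior for growing $M$ are not determined here.

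## APPENDIX: PROOFS

### A.1 Basic Facts

We use the chain rule, data processing, joint convexity and lower semicontinuity of KL-divergence without comment [19].

**Fact 1 (Optional skipping).** Suppose each observation receives one of finitely many labels before it is seen, and its law given the past depends only on the label. Then the labelled subsequences are initial segments of independent i.i.d. sequences.

**Fact 2 (Concentration).** The empirical law $F$ of $n$ i.i.d. draws from $f$ satisfies $\mathbb P(\|F-f\|>\epsilon)\le2e^{-2n\epsilon^2}$ [20]. For $f=\mathcal N(\mu,1)$, the same bound holds for the probability that the sample mean differs from $\mu$ by more than $2\epsilon$.

**Fact 3 (Types).** For $n$ i.i.d. draws from $f$ on $k$ cells there are at most $(n+1)^k$ empirical laws, and each such law $g$ has probability at most $e^{-nD(g\|f)}$. In the Gaussian model, the fit $\hat f$ satisfies $2nD(\hat f\|f)\sim\chi^2_1$.

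**Fact 4 (Quantization).** Along nested finite partitions that generate the Borel sets, the divergence between the quantized laws increases to the divergence between the original laws [19].

**Fact 5 (Entropy bound).** Let $p$ be a law on the positive integers with mean at most $\delta$, and let $q(n)\le1/\gamma$ for all finite $n$. The entropy of $p$ is at most $\log(e\delta)$, so $D(p\|q)\ge\log\gamma-\log(e\delta)$.

### A.2 The Delay Profile

**Lemma 1.** Let $d=d(\nu,h)$, $w=\min\{d/(\nu+d),w^*\}$ and $I_i=D(f_i\|f_w)$.

(a) $1/e\le w^*\le1-1/e$. The same holds for $\hat w$.

(b) $\Phi_\nu(r+r')\ge\Phi_\nu(r)+Cr'$. The profile is homogeneous in $(\nu,h)$. It is nonincreasing and 1-Lipschitz in $\nu$, and increasing and $1/C$-Lipschitz in $h$.

(c) $I_0\le I_1$, $C\le I_1$, $h=\nu I_0+dI_1$, and $h/I\le d\le h/I_1$.

(d) $d(B,1)\to1/I$ as $B\to\infty$. In the parametric models there is a constant $c$ such that $1/d\ge I/h-c/\nu$ for $\nu>0$. In the Gaussian model one can take $c=1$.

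*Proof.* (a) This is the bound of Majani and Rumsey [21], and we include a short proof. The Gaussian case is immediate. Otherwise, let $p,q$ be the densities of $f_0,f_1$ with respect to $f_0+f_1$. Then

$$j'(w)=\int(q-p)\Big[\int_0^1\log\big(p+z(q-p)\big)\,dz-\log\big(p+w(q-p)\big)\Big]\,d(f_0+f_1).$$

Take $w=1/e$. Where $q>p$, the bracket is nonnegative, by superadditivity of the geometric mean and $\int_0^1\log z\,dz=-1$. Where $q<p$, it is nonpositive, by Jensen's inequality. Hence $j'(1/e)\ge0$. The other bound is symmetric, and the argument applies to any two distinct laws.

(b) Add $r'(1-w^*,w^*)$ to the optimal pair for $\Phi_\nu(r)$ and use superadditivity. This also shows that $d$ is well defined. The dependence on $\nu$ follows from $\Phi_\nu(r)\le\Phi_{\nu'}(r)\le\Phi_\nu(r+\nu'-\nu)$ for $\nu'\ge\nu$.

(c) We have $I_1-I_0=j'(w)\ge0$. By (2), $C\le(1-w^*)I_0+w^*I_1\le I_1$. If $w=w^*$, then $I_0=I_1=C$ and $h=(\nu+d)C$. Otherwise $h=J(\nu,d)=\nu I_0+dI_1$. Finally, (2) with $f=f_0$ gives $J(x,y)\le yI$, so $h\le dI$.

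(d) We have $w\le h/(C\nu)$. As $w\to0$, lower semicontinuity gives $\liminf I_1\ge I$, and (c) yields the limit. In the parametric models $I_1\ge I-O(w)$, and we use $1/d\ge I_1/h$. The Gaussian constant follows from (4). ∎

In particular, if $h\sim\log\gamma$, then

$$d(\nu,h)\le h/I+R_\gamma\qquad\text{for all }\nu\ge H/2.\tag{5}$$

Define the *error* of a sample relative to a law as the absolute difference of their means in the Gaussian model. In the other models it is the distance $\|\cdot\|$ between the empirical law and that law.

**Lemma 2.** Fix finitely many laws $g_m\in\mathcal M$, and let $\hat g_m$ be fits from samples with errors $O(L^{-1/5})$. Then $\sup_\pi|j_{\hat g}(\pi)-j_g(\pi)|=o(1)$, uniformly over such samples. For the pair $f_0,f_1$ it follows that $\hat w-w^*=o(1)$. In the parametric models, for any two nonempty samples, $|\hat w-w^*|$ is at most a constant times the larger error.

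*Proof.* The Gaussian case is clear. In the other models, $j_{\hat g}(\pi)$ is the entropy of a mixture minus the average entropy. Each cell probability is off by $O(L^{-1/5})$, so each entropy is off by $O(kL^{-1/5}\log L)=o(1)$.

By Fact 4, the quantized version of $j_g$ increases to $j_g$. These functions are continuous on the simplex, so Dini's theorem makes the convergence uniform. Since $j$ has a unique maximizer, $\hat w\to w^*$.

In the finite model, $j$ is smooth in all its arguments near $(f_0,f_1)$, and $j''<0$. By the implicit function theorem, $w^*$ is locally Lipschitz in the pair of laws. The bound extends to all errors because $|\hat w-w^*|\le1$. ∎

### A.3 False Alarms and Lower Bounds

We let every procedure continue sampling after its alarm. Algorithm 1 does so by ignoring the alarm.

**Proof of Theorem 1.** Under $\mathbb P_{f,\infty}$ the observations are i.i.d., whichever streams are read. Fix $t$ and put $a=(t-2H)^+$.

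An alarm at $t$ comes from a trigger $\sigma\in[t-H,t-1]$ and a test sample of size $y\in[1,H]$. These values determine $x\le2H$, and both samples lie after time $a$.

Fix $\sigma$ and $y$. Label an observation after time $(\sigma-H)^+$ as "test" if a stage triggered at $\sigma$ places it in the test sample, and as "reference" otherwise. Each label is determined before the observation is seen, so Fact 1 applies conditionally on $\mathcal F_a$.

By (2), $\Lambda_t\le xD(\hat f_0\|f)+yD(\hat f_1\|f)$, where $\hat f_0,\hat f_1$ are the two fits and $f$ is quantized if necessary. By Fact 3, this sum is at least $\lambda$ with probability at most $(2H+1)^{2k}e^{-\lambda}$. In the Gaussian case the sum is a unit exponential variable. Summing over $\sigma$ and $y$ gives

$$\mathbb P_{f,\infty}(\tau=t)\le\frac{\mathbb P_{f,\infty}(\tau>a)}{2\gamma}.$$

Suppose (1) holds at all times before $t$. Since $\gamma\ge150$ implies $\gamma\ge4H$,

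$$\mathbb P_{f,\infty}(\tau\ge t)\ge(1-1/\gamma)^{2H}\,\mathbb P_{f,\infty}(\tau>a)\ge\tfrac12\mathbb P_{f,\infty}(\tau>a).$$

Hence (1) holds at $t$, and the theorem follows by induction. ∎

**Proof of Theorem 2.** Let $\delta=\mathrm{EDD}_\nu$. We may assume $\delta\le\log\gamma/C$. Put $p=\mathbb P_\nu(\tau>\nu)$, which is at least $(1-1/\gamma)^\nu$.

Take $f\in\mathcal M$ with $D(f_0\|f)\le D(f_1\|f)<\infty$, and compare $\mathbb P_\nu$ with $\mathbb P_{f,\infty}$. Their divergence on $\mathcal F_\nu$ is $\nu D(f_0\|f)$. Splitting on $\{\tau>\nu\}$ shows that, after both are conditioned on this event, their divergence on $\mathcal F_\nu$ is at most $\nu D(f_0\|f)/p$.

Each further observation up to the alarm adds at most $D(f_1\|f)$. Apply data processing to $\min\{\tau-\nu,n\}$ and let $n\to\infty$. By (1), the conditional no-change law of $\tau-\nu$ has mass at most $1/\gamma$ at each finite value. Fact 5 therefore gives

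$$\frac{\nu D(f_0\|f)}p+\delta D(f_1\|f)\ge\log\gamma-\log(e\delta).\tag{6}$$

Suppose $\nu\le H$. Take $f=f_w$ from Lemma 1 with $h=\log\gamma$. Since $\nu I_0\le\log\gamma$ and $p\ge1-H/\gamma$, we have $\nu I_0/p\le\nu I_0+1$ for large $\gamma$. Lemma 1(c) gives

$$\delta\ge d(\nu,\log\gamma)-\frac{1+\log(e\delta)}C.$$

Suppose $\nu>H$. If $I<\infty$, take $f=f_0$ in (6) and use (5). If $I=\infty$, then (5) alone suffices. ∎

### A.4 Screening and Sampling

From here to the end of Section A.6, $\gamma$ is large enough that, in particular, $ML\le H$. All constants and all $O(\cdot)$ and $o(\cdot)$ terms are deterministic and uniform in $\nu$. Put

$$\Delta=\|f_1-f_0\|,\qquad n_*=\min\{n:14\rho(n)\le\Delta\},\qquad s=M(n_*+1).$$

Then $s=O(\log L)$ and $n_*\le L$.

Under $\mathbb P_\nu$ we distinguish $M+2$ classes of observations: those with law $f_1$, those with law $f_0$, and for each $m$ those with law $f_0$ that come from stream $m$. A *run* is the set of all observations of one class in some time interval.

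Let $\mathcal G(a,a')\in\mathcal F_{a'}$ be the event that every run in $(a,a']$, of any size $n\ge1$, has its empirical law within $\rho(n)$ of its true law. In the Gaussian model we also require its mean to be within $2\rho(n)$ of the true mean. Facts 1 and 2, with a union bound over class, starting time and size, give

$$\mathbb P_\nu\big(\mathcal G(a,a')^c\mid\mathcal F_a\big)\le4(M+2)(6H)^2L^{-10}=O(L^{-6})\qquad\text{if }a'-a\le6H.\tag{7}$$

Fix $\nu$ and set

$$a=(\nu-3H)^+,\qquad\mathcal G=\mathcal G(a,\nu+3H),\qquad\mathbb P'=\mathbb P_\nu(\,\cdot\mid\tau>\nu).$$

Theorem 1 gives

$$\mathbb P_\nu(\tau\le\nu\mid\tau>a)\le3H/\gamma.\tag{8}$$

Hence $\mathbb P'\le2\,\mathbb P_\nu(\,\cdot\mid\tau>a)$ and $\mathbb P'(\mathcal G^c)=O(L^{-6})$.

**Lemma 3.** $\mathbb E'[(\tau-\nu)\mathbf 1_{\mathcal G^c}]=o(1)$.

*Proof.* We first show that for any $t\ge\nu$, the event $\mathcal G(t,t+3H)$ forces $\tau\le t+3H$.

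On this event, $n_*$ complete screening rounds give a discrepancy of at least $\Delta-2\rho(n_*)\ge12\rho(n_*)$. A comparison stage lasts $H$ steps. So the first trigger $\sigma\ge t+H$ satisfies $\sigma\le t+2H+s$.

The window of this trigger and its reference sample both lie after $t$. Its window length $n$ satisfies $12\rho(n)\le\Delta+2\rho(n)$, so $\rho(n)\le\Delta/10$. Let $\theta$ be the fraction of $f_1$-observations in the reference sample. That sample consists of at most two runs, so $F_{\rm ref}$ is within $2\rho(H)$ of $(1-\theta)f_0+\theta f_1$.

Some stream has a law at distance at least $\Delta/2$ from this mixture. The law $f_i$ of the suspect therefore satisfies

$$|i-\theta|\,\Delta\ge\Delta/2-2\rho(n)-4\rho(H)\ge\Delta/4.$$

For the next $\lfloor H/3\rfloor$ steps, $y/(x+y)\le1/4<1/e$. By Lemma 1(a), only the suspect is read. At the end of these steps the two samples differ by at least a positive constant. In the Gaussian model this is a difference of means. Otherwise it is a difference of distribution functions at a fixed point where those of $f_0$ and $f_1$ differ. In the distribution-free model, right-continuity lets us choose this point dyadic, so it is eventually a cut point.

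The Gaussian formula for $\hat J$, or Pinsker's inequality, now bounds $\Lambda$ below by a constant times $xy/(x+y)$. This is of order $H$ and so exceeds $\lambda$. The alarm occurs by time $\sigma+H/3\le t+3H$.

By (7), $\mathbb P_\nu(\tau>t+3H\mid\mathcal F_t)\le1/2$ for all $t\ge\nu$. Hence $\mathbb E_\nu[(\tau-t)^+\mid\mathcal F_t]\le6H$. Taking $t=\nu+3H$ bounds the required expectation by $9H\,\mathbb P'(\mathcal G^c)=o(1)$. ∎

**Lemma 4.** On $\mathcal G$, the first trigger $\sigma>\nu$ satisfies $\sigma\le\nu+s$. At this trigger, either $u=1$, or $v=1$ and $\nu=O(\log L)$.

*Proof.* There is no trigger in $(\nu-2H,\nu]$, because all discrepancies there are at most $2\rho(n)$. The algorithm is therefore screening at time $\nu+1$. As above, it triggers within $s$ steps.

Let $n$ be the window length of the trigger. For $m\ne1$ we have $\|F_{m,n}-f_0\|\le\rho(n)$. The triggering pair must then contain stream 1, and

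$$\|F_{1,n}-f_0\|\ge11\rho(n).$$

So stream 1 is at distance at least $10\rho(n)$ from each other stream, while the others are within $2\rho(n)$ of one another. Hence $u\ne1$ implies $v=1$.

The window of stream 1 consists of at most two runs and contains at most $n_*+1$ post-change observations. Thus $11\rho(n)\le(n_*+1)/n+2\rho(n)$. Since $n\rho(n)^2=5\log L$,

$$\rho(n)\ge\frac{45\log L}{n_*+1}\ge c_1$$

for a constant $c_1>0$.

With $x=\min\{\sigma,H\}$, we have $\|F_{\rm ref}-f_0\|\le\rho(x)+s/x$. This is at most $c_1$ when $\nu\ge c_2\log L$, for a suitable constant $c_2$. In that case stream 1 is at distance at least $10\rho(n)$ from $F_{\rm ref}$, and every other stream is within $2\rho(n)$ of it. So $u=1$. ∎

Consider the comparison stage triggered at $\sigma$, on the event $\mathcal G$. Call the sample fed by stream 1 *group 1* and the other sample *group 0*. Write $x_t$ for the size of group 0 and $y_t$ for the size of group 1. Put $n_t=x_t+y_t$ and $\nu_0=\min\{\nu,H\}$.

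In both cases of Lemma 4, the following hold.

- $y_\sigma=O(\log L)$ and $n_t=\nu_0+t-\nu+O(\log L)$.
- Group $i$ is a run with law $f_i$, together with at most one other run of size $O(\log L)$. If the group has size $n$, its error relative to $f_i$ is therefore $O(\rho(n)+\log L/n)$.
- Group $i$ differs from the set of all $f_i$-observations in $(\nu-\nu_0,t]$ by at most two runs of size $O(\log L)$.

The statistic $\Lambda_t$ is symmetric in the two samples. Let $\hat w_t$ be the fitted optimal weight of group 1. In either case of Lemma 4, stream 1 is read next if $y_t<\hat w_tn_t$, and it is not read next if $y_t>\hat w_tn_t$.

**Lemma 5.** There is a deterministic $\eta\ge\sqrt{L\log L}$ for which the statements below hold. It satisfies $\eta=O(\sqrt{L\log L})$ in the parametric models and $\eta=o(L)$ in the distribution-free model. On $\mathcal G$, for $\sigma\le t\le\nu+3L/C$, stream 1 is read next whenever $y_t-w^*n_t<-\eta$. Moreover, with $r=t-\nu$,

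$$y_t=\min\{r,\,w^*(\nu_0+r)\}+O(\eta).\tag{9}$$

*Proof.* Put $z_t=y_t-w^*n_t$. If $y_t/n_t\notin[1/e,1-1/e]$, then $y_t-\hat w_tn_t$ has the same sign as $z_t$, by Lemma 1(a).

Otherwise $n_t\le ey_t=O(L)$, and both groups have at least $n_t/e$ elements. In the parametric models, Lemma 2 gives $n_t|\hat w_t-w^*|=O(\sqrt{L\log L})$. In the distribution-free model this quantity is at most $\sqrt L$ when $n_t\le\sqrt L$, and it is $o(L)$ by Lemma 2 when $n_t>\sqrt L$. Choose $\eta$ to exceed these bounds.

Then $z_t$ increases when it is below $-\eta$ and decreases when it is above $\eta$. Its steps have size at most 1. Since $z_\sigma\le\eta$, we always have $z_t\le\eta+1$. Also $y_t\le r+O(\log L)$. This proves the upper bound in (9).

For the lower bound, either $z$ has stayed below $-\eta$ since time $\sigma$, in which case $y_t\ge t-\sigma$, or it has reached $[-\eta,\infty)$, in which case $z_t\ge-\eta-1$. ∎

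### A.5 Proof of Theorem 3: Gaussian and Finite Models

By Theorems 1 and 2, only the upper bound remains. Individual delays fluctuate by much more than $\log L$. We therefore compare $\Lambda_t$ with a sum whose fluctuations cancel in expectation.

Let $d,w,I_0,I_1$ be given by Lemma 1 for the pair $(\nu_0,\lambda)$. Then $d$ is of order $L$. Put $\ell_i=\log(df_i/df_w)$. Let $S_t$ be the sum over the observations in $(\nu-\nu_0,t]$ in which an observation $X$ with law $f_i$ contributes $\ell_i(X)$. Let $N_t$ count the $f_0$-observations in $(\nu,t]$, and put $G_t=(I_1-I_0)N_t$.

Steps 1 to 3 take place on $\mathcal G$.

*Step 1: fluctuations of $S_t$.* The function $\ell_0$ has slope $O(w)$ in the Gaussian model and supremum norm $O(w)$ in the finite model. The corresponding bound for $\ell_1$ is $O(1)$.

Let $\nu\le t\le\nu+3L/C$. The centered sum of the $f_0$-terms is $O(w\sqrt{(\nu_0+d)\log L})$. This is $O(\eta)$, because $w^2(\nu_0+d)\le d$. The centered sum of the $f_1$-terms is also $O(\eta)$. Since $\lambda=\nu_0I_0+dI_1$, there is a constant $K_0$ such that

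$$\big|S_t-\lambda-I_1(t-\nu-d)+G_t\big|\le K_0\eta.\tag{10}$$

Set $K=(K_0+2)/C$, $t_-=\nu+d-K\eta$ and $t_+=\lceil\nu+d+K\eta\rceil$. For large $\gamma$, we have $\sigma<t_-<t_+\le\nu+3L/C$.

*Step 2: $G_t=O(\log L)$ for $t\le t_+$.* If $w=w^*$, then $G_t=0$. Otherwise $d=w(\nu_0+d)$, and $I_1-I_0=j'(w)=O(w^*-w)$ because $j''$ is bounded on $[0,1]$.

Put $\xi=(w^*-w)(\nu_0+d)$. For $\sigma\le t\le t_+$ and $r=t-\nu$,

$$y_t-w^*n_t\le r-w^*(\nu_0+r)+O(\log L)\le-\xi+O(\eta).$$

If $\xi$ exceeds a sufficiently large constant times $\eta$, Lemma 5 shows that only stream 1 is read in $(\sigma,t_+]$. Then $N_{t_+}\le s$.

Otherwise $I_1-I_0=O(\eta/L)$. By (9), $y_{t_+}\ge d-O(\eta)$, so $N_{t_+}=O(\eta)$. Hence $G_{t_+}=O(\eta^2/L)=O(\log L)$.

*Step 3: comparison with the GLR statistic.* Let $t\in[t_-,t_+]$. Then $n_t$ is at least a constant times $L$, and (9) gives $y_t-wn_t=O(\eta)$.

Identify a law with its mean in the Gaussian model and with its probability vector in the finite model. The fit $\hat f$ of the pooled sample satisfies

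$$n_t(\hat f-f_w)=(y_t-wn_t)(f_1-f_0)+O(\sqrt{n_t\log L})=O(\sqrt{n_t\log L}).$$

It follows that $n_tD(\hat f\|f_w)=O(\log L)$. In the finite model this uses $D\le\chi^2$ and the uniform positive lower bound on the entries of $f_w$.

Let $\hat f_i$ be the fit of group $i$. By (2),

$$\Lambda_t=x_tD(\hat f_0\|f_w)+y_tD(\hat f_1\|f_w)-n_tD(\hat f\|f_w).$$

The first two terms are maximized log-likelihood ratios against $f_w$. They are therefore at least the sum of $\ell_0$ over group 0 and the sum of $\ell_1$ over group 1, respectively. The total of these two sums differs from $S_t$ by sums over a bounded number of runs of size $O(\log L)$, and each of those is $O(\log L)$ on $\mathcal G$. Hence, for a constant $K_1>0$,

$$\Lambda_t\ge S_t-K_1\log L\qquad\text{for }t\in[t_-,t_+].\tag{11}$$

*Step 4: optional stopping.* Let $T$ be the first $t\ge\nu$ with $S_t\ge\lambda+K_1\log L$, capped at $\nu+H$.

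On $\mathcal G$, (10) and Step 2 give $T\in[t_-,t_+]$. By (11), $\tau\le T$ there. A single increment of $S$ is $O(\sqrt{\log L})$ on $\mathcal G$, so also $S_T+G_T\le\lambda+O(\log L)$ there.

The variable $|S_T|+G_T$ is bounded by a sum of $O(H)$ terms whose second moments under $\mathbb P'$ are bounded. By Cauchy–Schwarz, its expectation over $\mathcal G^c$ is $O(HL^{-3})=o(1)$.

Under $\mathbb P_\nu(\,\cdot\mid\tau>a)$, the sum $S_\nu$ has mean $\nu_0I_0\le\lambda$ and second moment $O(H^2)$. By (8) and Cauchy–Schwarz, $\mathbb E'[S_\nu]=\nu_0I_0+o(1)$.

For $t\ge\nu$, the process $S_t+G_t-I_1(t-\nu)$ is a $\mathbb P'$-martingale. Since $T$ is bounded,

$$I_1\mathbb E'[T-\nu]=\mathbb E'[S_T+G_T]-\mathbb E'[S_\nu]\le\lambda-\nu_0I_0+O(\log L)=I_1d+O(\log L).$$

As $I_1\ge C$, Lemma 3 gives $\mathrm{EDD}_\nu\le d(\nu_0,\lambda)+O(\log L)$. Finally, Lemma 1 and (5) give $d(\nu_0,\lambda)\le d(\nu,\log\gamma)+O(\log L)$. ∎

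### A.6 Proof of Theorem 3: Distribution-Free Model

Fix $\epsilon\in(0,1/C)$. By Lemma 1(d), choose $B$ with $d(B,1)\le1/I+\epsilon$. Put $\nu_1=\min\{\nu,B\lambda\}$. For large $\gamma$ we have $\nu_1\le\nu_0$, and Lemma 1 gives $d(\nu_1,\lambda)\le d(\nu,\lambda)+\epsilon\lambda$. Define

$$r=\lceil d(\nu_1,\lambda)+\epsilon\lambda\rceil,\qquad\bar y=\min\{r,w^*(\nu_1+r)\},\qquad\bar x=\nu_1+r-\bar y.$$

For large $\gamma$, $s<r\le3L/C$. Both $\bar x$ and $\bar y$ lie between $\epsilon\lambda/e$ and $O(\lambda)$. For fixed $r$, both are nondecreasing in $\nu_1$.

On $\mathcal G$, at time $t=\nu+r$, Lemma 5 therefore gives $x_t\ge(1-o(1))\bar x$ and $y_t\ge(1-o(1))\bar y$. In particular, both groups have error $O(L^{-1/5})$.

Let $\hat J$ be built from the fits of groups 0 and 1. Its monotonicity and homogeneity, followed by Lemma 2 and Lemma 1(b), give

$$\Lambda_t=\hat J(x_t,y_t)\ge(1-o(1))\hat J(\bar x,\bar y)\ge\Phi_{\nu_1}(r)-o(\lambda)\ge(1+C\epsilon-o(1))\lambda.$$

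So $\tau\le\nu+r$ on $\mathcal G$. By Lemma 3, $\mathrm{EDD}_\nu\le d(\nu,\lambda)+2\epsilon\lambda+2$ for all $\nu$ once $\gamma$ is large. Since $\lambda=(1+o(1))\log\gamma$ and $\epsilon$ is arbitrary, the upper bound follows. The lower bound is Theorem 2. ∎

### A.7 Minimax Proofs

**Lower bounds in Theorems 4 and 5.** Let $\delta$ be the worst-case delay in question, and assume that it is finite.

For Theorem 4 we may assume $I<\infty$. Take $f=f_0$ and $V=I$. For Theorem 5, take $f=g_\pi$ with $\pi$ maximizing $j_g$, and $V=C(g)$. The Kuhn–Tucker conditions for capacity give $D(g_m\|f)\le C(g)$ for every $m$ [19]. In the Gaussian model the same inequality holds because $f$ is centered midway between the extreme means.

For each $\nu$ with $\mathbb P_{f,\infty}(\tau>\nu)>0$, consider the experiment in which the first $\nu$ observations have law $f$ and later observations follow the post-change laws. Let $p_\nu$ be the law of $\tau-\nu$ given $\tau>\nu$ in this experiment. Let $q_\nu$ be the corresponding law under $\mathbb P_{f,\infty}$.

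The mean of $p_\nu$ is at most $\delta$. For Theorem 5 this holds because $f\ll f_0$, so the essential supremum covers histories drawn from $f$. As in (6), $D(p_\nu\|q_\nu)\le\delta V$.

Average these laws over $\nu<N$ with weights $\mathbb P_{f,\infty}(\tau>\nu)/W_N$, where $W_N$ is the normalizing sum. The average of the $q_\nu$ has mass at most $1/W_N$ at each finite value. Convexity and Fact 5 give

$$\delta V\ge\log W_N-\log(e\delta).$$

Since $W_N\to\mathbb E_{f,\infty}[\tau]\ge\gamma$, we obtain $\delta\ge\log\gamma/V-O(\log\log\gamma)$. ∎

**Upper bound in Theorem 4.** The ARL is at least $\mathbb P(\zeta=\infty)\,\gamma'=\gamma$. Put

$$h=\log\gamma'=\log\gamma+O(\kappa\log L),\qquad d=d(\nu+1,h).$$

The function $\psi(x)=\mathbb E[\min\{\zeta-\nu,x\}\mid\zeta>\nu]$ is concave, nondecreasing and 1-Lipschitz. By independence, Jensen's inequality and Theorem 3, the delay at $\nu$ is at most $\psi(d)+R_\gamma$.

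If $\nu\ge H/2$, use $\psi(d)\le d$ and (5). Otherwise $\nu+d\le H$ for large $\gamma$. Since $(1+z)^\kappa\ge(1+\kappa z/2)^2$ for $z\ge0$,

$$\psi(d)=\int_0^d\Big(1+\frac{\lfloor x\rfloor}{\nu+1}\Big)^{-\kappa}dx\le1+\int_0^d\Big(1+\frac{\kappa x}{2(\nu+1)}\Big)^{-2}dx=1+\Big(\frac1d+\frac\kappa{2(\nu+1)}\Big)^{-1}.$$

In the parametric models, Lemma 1(d) bounds this by $1+h/I$ as soon as $\kappa\ge2c$.

In the distribution-free model, it is at most $1+2h/\sqrt\kappa$ when $\nu+1\le h\sqrt\kappa$. Otherwise it is at most $1+h\,d(\sqrt\kappa,1)$. Both bounds are at most $h/I+o(h)$. ∎

**Upper bound in Theorem 5.** Put $b=\lceil L^{3/4}\rceil$. The procedure works in blocks, and each block uses only its own data.

1. Read each stream $\lceil\sqrt L\rceil$ times. Choose $\hat\pi$ to maximize the fitted version of $j_g$.
2. Take $n_m=\lceil b\hat\pi_m\rceil+\lceil\sqrt L\rceil\le2b$ new observations from each stream $m$.
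3. From the new observations, compute the fits $\hat g_m$, the pooled fit $\hat g$, and

$$\Lambda=\sum_mn_mD(\hat g_m\|\hat g),\qquad Z=(1-1/b)\Lambda-M(k+1)\log(2b+1).$$

Stop after the first block $n$ for which $Z_i+\dots+Z_n\ge\log\gamma$ for some $i\le n$. Every block has length $(1+o(1))b$.

Under $\mathbb P_{f,\infty}$, the $M$-sample form of (2) gives $\Lambda\le\sum_mn_mD(\hat g_m\|f)$. By Fact 3, $e^Z$ has conditional expectation at most 1 given the earlier blocks. In the Gaussian case this uses $\mathbb E\exp\{(1-1/b)\chi_M^2/2\}=b^{M/2}$.

Let $U_n=\sum_{i\le n}e^{Z_i+\dots+Z_n}$. Then $U_n-n$ is a supermartingale, and $U_n\ge\gamma$ at the alarm. Optional stopping gives $\mathrm{ARL}\ge\gamma$.

Blocks that start after $\nu$ have i.i.d. scores, independent of $\mathcal F_\nu$. By Fact 2, all samples in such a block have error at most $L^{-1/5}$ with probability tending to 1. Lemma 2 then gives $j_g(\hat\pi)\to C(g)$ and $\Lambda/b\to C(g)$ in probability. Since $\Lambda\ge0$ and the penalty is $o(b)$,

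$$\mathbb E[Z]\ge(C(g)-o(1))\,b.$$

We also have $\mathbb E[Z^2]=O(b^2)$. Indeed, $\Lambda\le(\sum_mn_m)\log M$ for discrete fits, and $\Lambda\le\sum_mn_m\hat\mu_m^2/2$ for Gaussian fits with means $\hat\mu_m$.

By Wald's identity and Lorden's overshoot bound [22], the sum of these scores reaches $\log\gamma$ after an expected number of blocks at most

$$\frac{\log\gamma}{\mathbb E[Z]}+\frac{\mathbb E[Z^2]}{\mathbb E[Z]^2}.$$

Adding the block in progress at time $\nu$ gives

$$\mathrm{WADD}\le(1+o(1))\frac{\log\gamma}{C(g)}+O(b),$$

and $b=o(\log\gamma)$. ∎
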